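\documentclass[reqno]{amsart}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Hitting times from a typical vertex]{Hitting times from a typical vertex and the mixing profile of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the continuous-time random walk on any finite connected weighted graph, with stationary distribution $\mu$ and relaxation time $\trel$, and fix a target $v$. Let $\tau_v$ be the random variable whose tail is the total variation distance to $\mu$ of the walk started at $v$. We prove that, for all starting points outside a set of small $\mu$-measure, the hitting time of $v$ is close, in $L^1$ and in every cumulant, to the independent sum of $\tau_v$ and the stationary hitting time. The error scale is $\trel$ times a logarithm, and the logarithm cannot be removed. The average hitting times to $v$ concentrate in a window of order $\trel$, and their median exceeds their mean by approximately $\E[\tau_v]$. This gives an explicit formula for the location of cutoff for every sequence of reversible chains that has cutoff, and an explicit necessary and sufficient condition for cutoff on transitive graphs. For graphs with bottlenecks, we bound the number of clusters of average hitting times by the number of small eigenvalues.
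\end{abstract}

\maketitle

\section{Introduction}
\subsection{Graphs with a spectral gap}
Fix a vertex $v$ of a finite connected graph $G=(V,E)$, and write $T_{w,v}$ for the time that the random walk started at $w$ needs to reach $v$. We let the walk jump at rate one in continuous time, which does not change $\E[T_{w,v}]$. How does $T_{w,v}$ depend on $w$?

For dense random graphs the answer is very precise. Ottolini and Steinerberger \cite{OS} proved that in the Erd\H{o}s--R\'enyi graph with fixed $p$, with high probability,
$$
\E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac1p1_{w\not\sim v}+o(1)\qquad (w\neq v).
$$
Ottolini \cite{O} found a similar formula, with four values, for the stochastic block model with two communities. Granet, Joos and Schrodt \cite{GJS} treated Erd\H{o}s--R\'enyi graphs of bounded diameter. In the dense models the hitting times have order $n=|V|$, and yet their histogram has bounded width. Results that cover sparser graphs, such as \cite{LT,vL,Syl}, work on a coarser scale. For instance, the error in \cite{vL} has order $n/d$ on a $d$-regular expander.

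We show that this concentration needs neither density nor randomness, and we identify the effect of starting from a typical vertex. Let $\mu$ be the stationary distribution, let $T_{\mu,v}$ be the hitting time from a $\mu$-distributed start, and let $\trel$ be the inverse of the spectral gap. Let $d_v(t)$ be the total variation distance between $\mu$ and the law at time $t$ of the walk \emph{started at $v$}. Since $d_v$ decreases to zero, there is a random variable $\tau_v\geq 0$ with
$$
\PP(\tau_v>t)=d_v(t),\qquad t\geq 0.
$$
Our main result, Theorem \ref{thm:main}, says that on every weighted graph and for $\mu$-most $w$,
\begin{equation}\label{slogan}
T_{w,v}\ \approx\ T_{\mu,v}+\tau_v\qquad\text{(independent sum)},
\end{equation}
up to errors on the scale $\trel$ times a logarithm. The first summand is classical and is often nearly exponential \cite{AB,BHT}. The second is the whole mixing profile of the target. Here is a first consequence of our results.

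\begin{corollary}\label{cor:exp}
For every $K\geq1$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be a connected simple graph on $n\geq 3$ vertices with $\trel\leq K$, and let $v\in V$. There is a set of $\mu$-measure at least $1-\varepsilon$ such that all $w,w'$ in it satisfy
$$
\big|\E[T_{w,v}]-\E[T_{w',v}]\big|\leq C
$$
and
$$
\left|\E[T_{w,v}]-\E[T_{\mu,v}]-\int_0^\infty d_v(t)\,dt\right|\leq C\log\log n.
$$
\end{corollary}

Unlike the formulas of \cite{GJS,O,OS}, our statements allow a small set of exceptional starting points, and their errors are not $o(1)$. Proposition \ref{prop:sharp} shows that neither feature can be avoided on general weighted graphs.

\subsection{Graphs with communities}
If a graph has bottlenecks, then $\trel$ is large and the histogram may split. We prove in Theorem \ref{thm:hist} that the number of well separated clusters is at most the number of small eigenvalues of the Laplacian. The clustering observed in \cite{O} therefore has a counterpart in every dense graph.

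\begin{corollary}\label{cor:dense}
For all $D,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be a connected simple graph on $n$ vertices with minimum degree at least $Dn$, and let $v\in V$. There are $\lfloor 1/D\rfloor$ real numbers such that, for all but $\varepsilon n$ vertices $w$, the value $\E[T_{w,v}]$ is within $C$ of one of them.
\end{corollary}

The clusters may be far apart. For a fixed number of equal cliques, joined in a row by single edges, their mutual distances have order $n^2$ when $v$ is in the first clique.

\subsection{Mixing times and cutoff}
Read from right to left, \eqref{slogan} computes mixing times. Let $t_v(\varepsilon)=\inf\{t:d_v(t)\leq\varepsilon\}$, $\tmix(\varepsilon)=\max_v t_v(\varepsilon)$ and $\tmix=\tmix(1/4)$. A sequence of graphs has \emph{cutoff} if $\tmix(\varepsilon)/\tmix\to1$ for every $\varepsilon\in(0,1)$. Taking medians with respect to $w\sim\mu$, define
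\begin{equation}\label{def:mb}
\begin{aligned}
m_v&=\operatorname{median}\big(\E[T_{w,v}]\big)-\E[T_{\mu,v}],\\
b_v&=\operatorname{median}\big(\Var(T_{w,v})\big)-\Var(T_{\mu,v}).
\end{aligned}
\end{equation}
Thus $m_v$ is the median minus the mean of the histogram of average hitting times. Both numbers are found by solving linear systems.

\begin{corollary}\label{cor:cutoff}
The following hold for finite connected weighted graphs.
\begin{enumerate}
\item[(a)] The quantities $\sqrt{|b_v|}+\trel$ and $\sqrt{\Var(\tau_v)}+\trel$ agree up to a universal factor. For a universal $C$, every $v$ and every $\varepsilon\in(0,1)$,
$$
|t_v(\varepsilon)-m_v|\leq C\,\frac{\sqrt{|b_v|}+\trel}{\sqrt{\varepsilon(1-\varepsilon)}}.
$$
\item[(b)] If a sequence has cutoff, then $\tmix=(1+o(1))\max_v m_v$.
\item[(c)] A sequence of vertex-transitive weighted graphs has cutoff if and only if $m_v/\trel\to\infty$ and $b_v/m_v^2\to0$.
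\end{enumerate}
\end{corollary}

The link between hitting and mixing has a long history. By work of Aldous \cite{A} and of Lov\'asz and Winkler \cite{LW}, the maximum of $\E[T_{w,v}]-\E[T_{\mu,v}]$ over $w$ and $v$ is comparable to $\tmix$; see \cite[Chapter 4]{AF}. This gives concentration of average hitting times on the scale $\tmix$, where we obtain $\trel$. Peres and Sousi \cite{PS} and Oliveira \cite{Ol} compared $\tmix$ with hitting times of large sets. All these comparisons lose constant factors.

The closest earlier results are those of Basu, Hermon and Peres \cite{BHP} and of Hermon \cite{H}. They characterize cutoff by the concentration of hitting times of the \emph{worst} sets of a given measure, and so they involve an optimization over subsets of $V$. Explicit descriptions are available for birth-and-death chains \cite{DSC,DLP} and for trees \cite{BHP}. Corollary \ref{cor:cutoff} needs no optimization over sets. It expresses the location and the width of the profile from $v$ through two moments of the hitting time of the single vertex $v$, on any weighted graph.

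\section{Main result}
\subsection{Set-up}
Let $G$ be a finite connected graph with $|V|\geq2$ and symmetric weights $c_{w,w'}\geq 0$, with loops allowed. Put $c_w=\sum_{w'}c_{w,w'}$. The walk $X_t$ jumps at rate one according to the matrix $P$ with entries $c_{w,w'}/c_w$, and $\mu_w$ is proportional to $c_w$. Every finite irreducible reversible chain has this form. Let $L=I-P$, with eigenvalues $0=\gamma_1<\gamma_2\leq\dots\leq\gamma_{|V|}$, so that $\trel=1/\gamma_2$.

For functions on $V$, the mean $\mu(f)$, the variance, the inner product and the norms $\|f\|_j$ refer to $\mu$. The \emph{density} of a measure on $V$ is its density with respect to $\mu$. A median of $f$ is any $m$ with $\mu(f\geq m)\geq\frac12$ and $\mu(f\leq m)\geq\frac12$; our results hold for every choice. For a random variable $Y$ we write $\|Y\|_j=(\E|Y|^j)^{1/j}$, and $\kappa_j(Y)$ is its $j$-th cumulant.

Fix the target $v$, with $T_{v,v}=0$, and abbreviate $d=d_v$, $\tau=\tau_v$, $m=m_v$. We will use the two functions
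$$
h(w)=\E[T_{w,v}]-\E[T_{\mu,v}],\qquad u_t(w)=\frac{\PP_v(X_t=w)}{\mu_w}=\frac{\PP_w(X_t=v)}{\mu_v}.
$$
Then $h$ has mean $0$ and median $m$, and $d(t)=\frac12\|u_t-1\|_1$. The center and the widths of the mixing profile are
$$
M=\E[\tau]=\int_0^\infty d(t)\,dt,\qquad W_j=\|\tau-M\|_j,
$$
and our error scale is
$$
\Delta=\trel\log\left(e+\frac{W_1}{\trel}\right).
$$
Since $W_1\leq 2M$ and $W_1\leq W_2$, we have $\Delta=o(M)$ whenever $\trel=o(M)$, and $\Delta=o(W_2)$ whenever $\trel=o(W_2)$.

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $G$ be a finite connected weighted graph, $v\in V$ and $\varepsilon\in(0,1)$. There is a set $V_\varepsilon$ with $\mu(V_\varepsilon)\geq1-\varepsilon$ such that the following hold for all $w\in V_\varepsilon$ and all integers $j\geq1$. The constants depend only on $j$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] One can couple $T_{w,v}$ with the independent sum $T_{\mu,v}+\tau$ so that
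$$
\E\big|T_{w,v}-(T_{\mu,v}+\tau)\big|\leq C_\varepsilon\Delta.
$$
\item[(b)] The cumulants satisfy
$$
\big|\kappa_j(T_{w,v})-\kappa_j(T_{\mu,v})-\kappa_j(\tau)\big|\leq C_{j,\varepsilon}\,\Delta\,(W_j+\Delta)^{j-1}.
$$
\item[(c)] The single entry $u_t(w)$ of the heat kernel follows the mixing profile:
$$
\int_0^\infty|t-M|^{j-1}\,\big|u_t(w)-(1-d(t))\big|\,dt\leq C_{j,\varepsilon}\,\Delta\,(W_j+\Delta)^{j-1}.
$$
\end{enumerate}
\end{theorem}

The first two cases of (b) read
\begin{align}
\E[T_{w,v}]&=\E[T_{\mu,v}]+M+\mathcal O_\varepsilon(\Delta),\label{mean}\\
\Var(T_{w,v})&=\Var(T_{\mu,v})+W_2^2+\mathcal O_\varepsilon\big(\Delta(W_2+\Delta)\big).\label{variance}
\end{align}
The errors do not involve the size of the hitting times. On an expander of bounded degree, both variances in \eqref{variance} have order $n^2$, while the error is at most polylogarithmic in $n$. The errors are of smaller order than $M$ and $W_2^2$ when $\trel=o(M)$ and $\trel=o(W_2)$, respectively.

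For the averages we have more explicit information.

\begin{theorem}\label{thm:hist}
Let $G$ be a finite connected weighted graph, $v\in V$ and $s>0$.
\begin{enumerate}
\item[(a)] $\mu(h\leq m-s)\leq 2\trel/s$ and $\mu(h\geq m+s)\leq 2e^{-s/(2\trel)}$.
\item[(b)] $-13\,\trel\leq m-M\leq 17\Delta$.
\item[(c)] For every $1\leq k<|V|$ there are real numbers $a_1,\dots,a_k$, which may depend on $s$, such that
$$
\mu\Big(\min_{i}|h-a_i|>s\Big)\leq\frac{2(k+1)}{s\,\gamma_{k+1}}.
$$
\end{enumerate}
\end{theorem}

The slow lower tail in (a) and the logarithm in $\Delta$ are both needed.

\begin{proposition}\label{prop:sharp}
There are weighted paths on $\{0,\dots,n\}$, with target $v=n$ and $\frac12\leq\trel\leq18$, such that
$\mu(h\leq m-s)\geq 1/(2s)$ for $s=2,4,\dots,2^n$. Moreover $\mu(h=m)>\frac12$, and both $m-M$ and $\Delta$ have order $\log n$ as $n\to\infty$.
\end{proposition}

The proofs turn on one object, the time $T$ that the walk started at $v$ takes to reach the upper part of the histogram of $h$. An energy estimate shows that $\E[T]=m+\mathcal O(\trel)$, and that shortly after $T$ the position of the walk has a density bounded in $L^2$. We then compare $T$ with $\tau$ in both directions.

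\section{Main ingredients}
Theorems \ref{thm:main} and \ref{thm:hist} are invariant under a change of the unit of time. In this section and in their proofs, we multiply $L$ by a constant so that
$$
\trel=1,\qquad \Delta=\log(e+W_1)\geq1.
$$
The Dirichlet form is
$$
\mathcal E(f,g)=\langle f,Lg\rangle=\frac12\sum_{w,w'}e_{w,w'}\big(f(w)-f(w')\big)\big(g(w)-g(w')\big),
$$
where the coefficients $e_{w,w'}\geq0$ are proportional to $c_{w,w'}$. The Poincar\'e inequality reads $\Var(f)\leq\mathcal E(f,f)$. Let $\delta=1_{\{v\}}/\mu_v$. Conditioning on the first jump gives $Lh=1$ away from $v$. Since $\mu(Lh)=0$, it follows that
\begin{equation}\label{poisson}
Lh=1-\delta.
\end{equation}

\subsection{An energy inequality}
Testing \eqref{poisson} against truncations of its solution is a standard device for elliptic equations with measure data; see for instance \cite{BBG}. We use the following discrete version.

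\begin{lemma}\label{lem:energy}
For every Lipschitz function $\psi:\mathbb R\to\mathbb R$,
\begin{equation}\label{energy}
\mathcal E(\psi\circ h,\psi\circ h)\leq\int_{\mathbb R}\psi'(x)^2\,\mu(h>x)\,dx.
\end{equation}
Moreover $\mu((h-m)_+)\leq1$, and for all $s>0$,
$$
\mu(h\leq m-s)\leq \frac2s,\qquad \mu(h\geq m+s)\leq 2e^{-s/2}.
$$
\end{lemma}

\begin{proof}
For $a<b$ we have $(\psi(b)-\psi(a))^2\leq(b-a)\int_a^b\psi'(x)^2dx$. Hence the left side of \eqref{energy} is at most
$$
\int\psi'(x)^2\sum_{h(w)\leq x<h(w')}e_{w,w'}\big(h(w')-h(w)\big)\,dx=\int\psi'(x)^2\,\mathcal E(1_{\{h>x\}},h)\,dx.
$$
By \eqref{poisson}, $\mathcal E(1_{\{h>x\}},h)\leq\mu(h>x)$. This proves \eqref{energy}.

If $f$ vanishes on a set of measure at least $\frac12$, then $\mu(f)^2\leq\frac12\|f\|_2^2$, and therefore
\begin{equation}\label{half}
\|f\|_2^2\leq2\Var(f)\leq2\mathcal E(f,f).
\end{equation}
For $f=\min((m-h)_+,s)$, the bounds \eqref{half} and \eqref{energy} give $s^2\mu(h\leq m-s)\leq2s$.

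Next let $a\geq m$, $f=(h-a)_+$ and $H(a)=\mu(f)=\int_a^\infty\mu(h>x)\,dx$. By Cauchy--Schwarz, \eqref{half} and \eqref{energy},
$$
H(a)^2\leq\mu(h>a)\,\|f\|_2^2\leq2\mu(h>a)H(a).
$$
Thus $H(m)\leq1$ and $H\leq-2H'$ almost everywhere on $[m,\infty)$, so that $H(m+s)\leq e^{-s/2}$. For $s\geq1$ we conclude that $\mu(h\geq m+s)\leq H(m+s-1)\leq2e^{-s/2}$. For $s<1$ the bound is trivial.
\end{proof}

\subsection{Stopping on a level set}
For the rest of this section the walk starts at $v$. Fix $s\geq0$ and put
\begin{equation}\label{def:A}
A=\{h\geq m-s\},\qquad T=\inf\{t\geq0:X_t\in A\}.
\end{equation}
Note that $\mu(A)\geq\frac12$. We need Starr's maximal inequality \cite{St}, in the form stated in \cite[Theorem 2.3]{H}: for a finite reversible chain and every $f$,
\begin{equation}\label{starr}
\Big\|\sup_{t\geq0}|e^{-tL}f|\Big\|_2\leq2\|f\|_2.
\end{equation}
The idea of using \eqref{starr} to pass from stopping times to deterministic times is due to Basu, Hermon and Peres \cite{BHP}.

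\begin{lemma}\label{lem:stop}
We have $0\leq\E[T]-(m-s)\leq4(s+1)$. Moreover, on an extension of the probability space there is an unbounded integer-valued random variable $J\geq T$ with the following properties.
\begin{enumerate}
\item[(i)] $\|J-T\|_j\leq C_{j,s}$ for all $j\geq 1$, and $\E[J-T]\leq5.1$ if $s=0$.
\item[(ii)] Put $\alpha_i=\PP(J=i)$ and $\xi_{i,t}(w)=\PP(X_t=w,\,J=i)/\mu_w-\alpha_i$. Then
$$
\|\xi_{i,t}\|_2\leq\sqrt{8\alpha_i}\;e^{-(t-i)}\qquad\text{for all }t\geq i.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the density of $X_T$, and let $U(w)=\mu_w^{-1}\E\int_0^T1_{\{X_t=w\}}dt$. Then $U=0$ on $A$ and $\mu(U)=\E[T]$. Dynkin's formula $f(v)-\E f(X_T)=\langle U,Lf\rangle$ shows that $LU=\delta-\nu$. Hence
$$
F=h-(m-s)+U\qquad\text{satisfies}\qquad LF=1-\nu.
$$
At a minimum of $F$ we have $LF\leq0$, while $LF=1$ outside $A$. So the minimum is attained on $A$, where $F=h-(m-s)\geq0$. Thus $F\geq0$ everywhere, and $x=\mu(F)=\E[T]-(m-s)$ is nonnegative. Furthermore,
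\begin{equation}\label{varF}
\Var(F)\leq\langle F,1-\nu\rangle\leq x.
\end{equation}
By Lemma \ref{lem:energy}, the average of $F$ over $A$ is $\mu((h-m+s)_+)/\mu(A)\leq2(s+1)$. This average differs from $x$ by
$$
\frac{|\operatorname{Cov}(F,1_A)|}{\mu(A)}\leq\sqrt{\Var(F)\frac{\mu(A^c)}{\mu(A)}}\leq\sqrt x.
$$
So $x\leq2(s+1)+\sqrt x$, which forces $x\leq4(s+1)$.

Let $\zeta$ be an independent exponential variable with mean one, and put $\sigma=T+\zeta$. The density of $X_\sigma$ is $\rho=(I+L)^{-1}\nu$, so $1-\rho=(I+L)^{-1}LF$. The operator $(I+L)^{-1}L$ is a contraction on $L^2(\mu)$ that annihilates constants. By \eqref{varF},
$$
\E[\rho(X_\sigma)]=\|\rho\|_2^2\leq1+\Var(F)\leq4s+5.
$$
Let $K(w)$ be the least integer $\ell\geq0$ with $\rho(w)\leq e^\ell$, and define
$$
J=\lceil\sigma\rceil+K(X_\sigma).
$$
Markov's inequality gives $\PP(K(X_\sigma)>\ell)\leq(4s+5)e^{-\ell}$ for integers $\ell\geq 0$. Since $J-T\leq\zeta+1+K(X_\sigma)$, the moment bounds in (i) follow. For $s=0$ we get $\E[J-T]\leq2+\sum_{\ell\geq0}\min(1,5e^{-\ell})\leq5.1$.

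For (ii), let $\mu(f)=0$ and $\|f\|_2=1$, and put $f_r^*=\sup_{t\geq r}|e^{-tL}f|$. Applying \eqref{starr} to $e^{-rL}f$ gives $\|f_r^*\|_2\leq2e^{-r}$. The event $\{J=i\}$ is determined by $(\sigma,X_\sigma)$, and on it $t-\sigma\geq t-i+K(X_\sigma)$. The strong Markov property and Cauchy--Schwarz yield
\begin{align*}
\langle\xi_{i,t},f\rangle^2&=\E\big[(e^{-(t-\sigma)L}f)(X_\sigma);\,J=i\big]^2\leq\alpha_i\sum_w\mu_w\,\rho(w)\,f^*_{t-i+K(w)}(w)^2\\
&\leq\alpha_i\sum_{\ell\geq0}e^\ell\,\|f^*_{t-i+\ell}\|_2^2\leq\frac{4\alpha_i}{1-e^{-1}}\,e^{-2(t-i)}.
\end{align*}
Since $\xi_{i,t}$ has mean zero and $4/(1-e^{-1})<8$, this proves (ii).
\end{proof}

\subsection{Comparison with the mixing profile}
We first show that $\tau$ is not much larger than $J$. Summing the bounds of Lemma \ref{lem:stop}(ii) in $L^1$ would lose a logarithm. To avoid this loss, we let the mass that has not yet arrived absorb the fluctuations of the mass that has.

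\begin{lemma}\label{lem:upper}
There is a random variable $R_1\geq0$, defined jointly with $J$, such that $\E[R_1]\leq3.2$, $\|R_1\|_j\leq C_j$ for all $j\geq1$, and
$$
d(t)\leq\PP(J+R_1>t)\qquad\text{for all }t\geq0.
$$
\end{lemma}

\begin{proof}
Let $\beta_i=\PP(J\geq i)>0$ and $r_i=i+\frac12\log(4/\beta_i)$, so that $r_{i+1}\geq r_i+1$. Put $R_1=r_J-J+\zeta'$, where $\zeta'$ is an independent exponential variable with mean $2$. We have $\PP(\beta_J<e^{-x})\leq e^{-x}$. This gives the moment bounds, and $\E[R_1]\leq\log2+\frac12+2\leq3.2$.

Fix $t$, and let $x_i=t-r_i$ and $\mathcal I=\{i\geq0:x_i\geq0\}$. Set
$$
q=\PP(J\notin \mathcal I),\qquad y=\sum_{i\in \mathcal I}\alpha_ie^{-x_i/2},\qquad \xi=\sum_{i\in \mathcal I}\xi_{i,t}.
$$
Then $\PP(J+R_1>t)=q+y$. The numbers $x_i$ decrease by at least one at each step. Therefore $\sum_{i\in \mathcal I}e^{-x_i}\leq2$, and $\beta_ie^{-x_i/2}\leq q+y$ for $i\in \mathcal I$. Lemma \ref{lem:stop}(ii) says that $\|\xi_{i,t}\|_2\leq\sqrt{2\alpha_i\beta_i}\,e^{-x_i}$ for $i\in \mathcal I$. By Cauchy--Schwarz,
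$$
\|\xi\|_2^2\leq\Big(\sum_{i\in \mathcal I}\alpha_ie^{-x_i/2}\Big)\Big(\sum_{i\in \mathcal I}2\beta_ie^{-3x_i/2}\Big)\leq4y(q+y).
$$
Finally $u_t-1=g+\xi-q$, where $g(w)=\PP(X_t=w,\,J\notin \mathcal I)/\mu_w$ has $\|g\|_1=q$. Since $\mu(\xi)=0$,
$$
2d(t)\leq q+\|\xi-q\|_2\leq q+\sqrt{q^2+4y(q+y)}=2(q+y).\qedhere
$$
\end{proof}

For the opposite direction we use Griffeath's maximal coupling \cite{G}; see \cite{Th} for general initial laws. Two discrete-time Markov chains with the same finite transition matrix can be coupled so that they agree from a random time $N$ onwards, where $\PP(N>i)$ equals the total variation distance between their laws at time $i$, for every $i\geq0$.

We also record an elementary bound. For an integer-valued random variable $N$ and $x\geq0$,
\begin{equation}\label{count}
\sum_i\min\big(\PP(N=i),e^{-x}\big)\leq\big(\E|N-M|+3\big)e^{-x/2}.
\end{equation}
Indeed, at most $3e^{x/2}$ integers lie within $e^{x/2}$ of $M$, and Markov's inequality bounds the total probability of the others.

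\begin{lemma}\label{lem:lower}
There is a random variable $R_2\geq0$, defined jointly with $\tau$, such that $\E[R_2]\leq17\Delta$, $\|R_2\|_j\leq C_j\Delta$ for all $j\geq1$, and
$$
\PP(T>t)\leq\PP(\tau+R_2>t)\qquad\text{for all }t\geq0.
$$
\end{lemma}

\begin{proof}
Observe the walk at integer times, where its transition matrix is $Q=e^{-L}$. Couple it maximally with a stationary chain $(Y_i)$. Then $\PP(N>i)=d(i)$, so after extending the probability space we may assume that $N=\lceil\tau\rceil$. Let $R$ be the least integer $r\geq0$ with $Y_{N+r}\in A$. The walk is in $A$ at time $N+R$, so the last assertion holds with $R_2=R+1$.

If $f$ vanishes on $A$, then
$$
0\leq\langle f,Qf\rangle\leq\mu(f)^2+e^{-1}\Var(f)\leq\frac{1+e^{-1}}2\|f\|_2^2\leq e^{-1/3}\|f\|_2^2.
$$
Thus the restriction of $Q$ to $A^c$ has norm at most $e^{-1/3}$. Consequently $\PP(Y_i,\dots,Y_{i+r}\notin A)\leq e^{-r/3}$ for all deterministic $i$ and $r$. Since $\E|N-M|\leq W_1+1$, the bound \eqref{count} gives, for integers $r\geq0$,
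$$
\PP(R>r)\leq\sum_i\min\big(\PP(N=i),e^{-r/3}\big)\leq(W_1+4)e^{-r/6}.
$$
No Markov property at the time $N$ is used here. The moment bounds follow, and $\E[R_2]\leq8+6\log(W_1+4)\leq17\Delta$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We begin with (c). Write $\eta_t(w)=u_t(w)-1+d(t)$, and let $C$ denote constants that depend only on $j$ and $\varepsilon$. Take $s=4/\varepsilon$ in \eqref{def:A}, so that $\mu(A)\geq1-\varepsilon/2$ by Lemma \ref{lem:energy}.

Lemmas \ref{lem:lower} and \ref{lem:upper} are stochastic dominations. They give
$$
\|(T-M)_+\|_j\leq W_j+\|R_2\|_j,\qquad\|(M-J-R_1)_+\|_j\leq W_j.
$$
Together with Lemma \ref{lem:stop}(i), these imply
\begin{equation}\label{center}
\|T-M\|_j+\|J-M\|_j\leq C(W_j+\Delta).
\end{equation}
Let $R_3=\frac12\log(1/\alpha_J)+\zeta''$, where $\zeta''$ is an independent exponential variable with mean one. By \eqref{count} and the case $j=1$ of \eqref{center}, we have $\PP(\alpha_J<e^{-x})\leq C(1+W_1)e^{-x/2}$. Hence $\|R_3\|_j\leq C\Delta$.

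For $t\geq i$, Lemma \ref{lem:stop}(ii) and the trivial bound $\|\xi_{i,t}\|_1\leq2\alpha_i$ give
$$
\|\xi_{i,t}\|_1\leq3\min\big(\alpha_i,\sqrt{\alpha_i}\,e^{-(t-i)}\big)=3\,\PP(J=i,\ t<i+R_3).
$$
If $w\in A$, then $X_t=w$ implies $T\leq t$. So for $w\in A$,
$$
u_t(w)-\PP(J\leq t)=\frac{\PP(X_t=w,\ T\leq t<J)}{\mu_w}+\sum_{i\leq t}\xi_{i,t}(w).
$$
Lemmas \ref{lem:upper} and \ref{lem:lower} also give
\begin{align*}
d(t)-\PP(J>t)&\leq\PP(J\leq t<J+R_1),\\
\PP(J>t)-d(t)&\leq\PP(T\leq t<J)+\PP(\tau\leq t<\tau+R_2).
\end{align*}
Since $\eta_t=(u_t-\PP(J\leq t))+(d(t)-\PP(J>t))$, we obtain
\begin{align*}
\|1_A\eta_t\|_1\leq{}&2\,\PP(T\leq t<J)+\PP(J\leq t<J+R_1)\\
&+\PP(\tau\leq t<\tau+R_2)+3\,\PP(J\leq t<J+R_3).
\end{align*}
Each of these four probabilities has the form $\PP(Y\leq t<Y+R)$, where $\|Y-M\|_j\leq C(W_j+\Delta)$ and $\|R\|_j\leq C\Delta$. For such a term, H\"older's inequality gives
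\begin{align*}
\int_0^\infty|t-M|^{j-1}\PP(Y\leq t<Y+R)\,dt&\leq\E\big[R\,(|Y-M|+R)^{j-1}\big]\\
&\leq C\Delta(W_j+\Delta)^{j-1}.
\end{align*}
Therefore
$$
\sum_{w\in A}\mu_w\int_0^\infty|t-M|^{j-1}|\eta_t(w)|\,dt\leq C\Delta(W_j+\Delta)^{j-1}.
$$
By Markov's inequality, (c) holds on $A$ outside a set of measure at most $\varepsilon2^{-j-1}$. Removing these sets from $A$ for all $j\geq1$ leaves the required set $V_\varepsilon$.

We now deduce (a) and (b) from the classical renewal identity
$$
u_t(w)=\E\big[u_{t-T_{w,v}}(v);\,T_{w,v}\leq t\big].
$$
For $z>0$ it gives $\int_0^\infty e^{-zt}u_t(w)\,dt=\E[e^{-zT_{w,v}}]\int_0^\infty e^{-zt}u_t(v)\,dt$. The average of the left side over $w\sim\mu$ is $1/z$. Dividing the identity by its average, and using $u_t=\PP(\tau\leq t)+\eta_t$, we get
\begin{equation}\label{laplace}
\frac{\E[e^{-zT_{w,v}}]}{\E[e^{-zT_{\mu,v}}]}=z\int_0^\infty e^{-zt}u_t(w)\,dt=\E[e^{-z\tau}]+z\int_0^\infty e^{-zt}\eta_t(w)\,dt.
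\end{equation}
By uniqueness of Laplace transforms, for almost every $t$,
$$
\PP(T_{w,v}\leq t)-\PP(T_{\mu,v}+\tau\leq t)=\E\big[\eta_{t-T_{\mu,v}}(w);\,T_{\mu,v}\leq t\big].
$$
The two distribution functions are thus at distance at most $\int_0^\infty|\eta_t(w)|\,dt$ in $L^1(dt)$. This distance is the expected absolute difference under the quantile coupling. So (a) follows from (c) with $j=1$.

The hitting times have exponential tails, and $d(t)$ and $\eta_t$ decay exponentially. Hence the two outer expressions in \eqref{laplace} are analytic and equal near $z=0$. Multiply them by $e^{zM}$ and write the result as $1+\sum_{i\geq1}x_i(-z)^i/i!$. With $y_i=\E[(\tau-M)^i]$, we have
$$
x_i=y_i-i\int_0^\infty(t-M)^{i-1}\eta_t(w)\,dt.
$$
Taking logarithms shows that
$$
\kappa_j(T_{w,v})-\kappa_j(T_{\mu,v})-\kappa_j(\tau)=B_j(x_1,\dots,x_j)-B_j(y_1,\dots,y_j),
$$
where $B_j$ is the polynomial that expresses the $j$-th cumulant through moments. In each monomial of $B_j$ the indices add up to $j$. For $w\in V_\varepsilon$ and $i\leq j$, part (c) and $W_i\leq W_j$ give
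$$
|x_i-y_i|\leq C\Delta(W_j+\Delta)^{i-1},\qquad|x_i|+|y_i|\leq C(W_j+\Delta)^i.
$$
Replacing the factors of each monomial one at a time proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:hist}}
\begin{proof}
Part (a) is contained in Lemma \ref{lem:energy}. For (b), take $s=0$ in \eqref{def:A}. Lemmas \ref{lem:stop} and \ref{lem:lower} give $m\leq\E[T]\leq M+17\Delta$. Lemmas \ref{lem:stop} and \ref{lem:upper} give
$$
M\leq\E[J]+\E[R_1]\leq m+4+5.1+3.2\leq m+13.
$$

For (c) we choose thresholds greedily, in the spirit of \cite{KLL}. Let $\theta=2/(s\gamma_{k+1})$ and $a_0=-\infty$. Given $a_{i-1}$, let $a_i$ be the smallest real number $a$ with
$$
\mu(a_{i-1}+s\leq h\leq a-s)>\theta.
$$
If there is no such number, put $a_i=+\infty$ and stop.

Suppose that $a_1,\dots,a_{k+1}$ are all finite, and define
$$
\psi_i(x)=\min\big(s,(x-a_{i-1})_+,(a_i-x)_+\big),\qquad1\leq i\leq k+1.
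$$
These functions are nonzero on disjoint intervals. For a nontrivial combination $\psi=\sum_i\lambda_i\psi_i$, the construction and \eqref{energy} give
$$
\|\psi\circ h\|_2^2>\theta s^2\sum_i\lambda_i^2,\qquad\mathcal E(\psi\circ h,\psi\circ h)\leq2s\sum_i\lambda_i^2.
$$
The Rayleigh quotient is then strictly below $\gamma_{k+1}$ on a space of dimension $k+1$. This contradicts the min-max principle.

Hence $a_{\ell+1}=+\infty$ for some $\ell\leq k$. A value of $h$ at distance more than $s$ from $a_1,\dots,a_\ell$ lies in one of the $\ell+1$ open intervals $(a_{i-1}+s,a_i-s)$. By the choice of $a_i$, each of them carries mass at most $\theta$. If $\ell<k$, we complete the list $a_1,\dots,a_\ell$ with arbitrary real numbers.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:exp}, \ref{cor:dense} and \ref{cor:cutoff}}
From now on the walk again jumps at rate one. In particular $\trel\geq\frac12$.

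\begin{proof}[Proof of Corollary \ref{cor:exp}]
By Theorem \ref{thm:hist}(a), $|h-m|$ is bounded in terms of $K$ and $\varepsilon$ on a set of measure at least $1-\varepsilon$. Since $\mu_v\geq n^{-2}$, we have $d(t)\leq\|u_t-1\|_2\leq ne^{-t/K}$. Thus $W_1\leq2M\leq2K(1+\log n)$ and $\Delta=\mathcal O_K(\log\log n)$. Theorem \ref{thm:hist}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Let $k=\lfloor1/D\rfloor$. We may assume that $k<n$. Each diagonal entry of $P^2$ is at most $1/(Dn)$, so $\sum_i(1-\gamma_i)^2\leq1/D$. It follows that
$$
\gamma_{k+1}\geq1-\frac1{\sqrt{(k+1)D}}>0.
$$
Also $\mu_w\geq D/n$ for every $w$. Apply Theorem \ref{thm:hist}(c), with $s=s(D,\varepsilon)$ so large that the exceptional set has measure at most $D\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cutoff}]
A closed interval that contains the values of a function on a set of measure at least $\frac34$ contains all its medians. So \eqref{variance}, with $\varepsilon=\frac14$, gives
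$$
|b_v-W_2^2|\leq C\Delta(W_2+\Delta)\leq\tfrac12W_2^2+C'\trel^2.
$$
The second inequality uses $\Delta\leq\trel\log(e+W_2/\trel)$. This proves the first assertion of (a). The number $t_v(\varepsilon)$ is a $(1-\varepsilon)$-quantile of $\tau$, so Chebyshev's inequality gives $|t_v(\varepsilon)-M|\leq W_2/\sqrt{\varepsilon(1-\varepsilon)}$. Since $|M-m_v|\leq17\Delta\leq17(W_2+\trel)$, the second assertion follows.

For (b) we use the standard bounds $\tmix(\varepsilon)\geq\trel\log(1/(2\varepsilon))$ and $\max_vd_v(\ell\,\tmix)\leq2^{-\ell}$ for integers $\ell\geq 0$; see \cite{LP}. Under cutoff, the first gives $\trel=o(\tmix)$. The second, with dominated convergence, gives
$$
\max_v\E[\tau_v]\leq\int_0^\infty\max_vd_v(t)\,dt=(1+o(1))\tmix.
$$
Conversely, $\max_v\E[\tau_v]\geq(1-\varepsilon)\tmix(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. Thus $\max_v\E[\tau_v]=(1+o(1))\tmix$. In particular $\Delta=o(\tmix)$ uniformly in $v$, and (b) follows from Theorem \ref{thm:hist}(b).

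In (c), the function $d_v$ does not depend on $v$. If the two conditions hold, then (a) gives $\tmix(\varepsilon)/m_v\to1$ for every $\varepsilon$, which implies cutoff. Conversely, cutoff means that $\tau_v/\tmix\to1$ in probability. The uniform exponential tail bound above then gives $W_2=o(\tmix)$. We have already seen that $\trel=o(\tmix)$ and $m_v=(1+o(1))\tmix$. By (a), $b_v=o(m_v^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Take $c_{i,i+1}=2^{-i}$ for $0\leq i<n$, with loops $c_{0,0}=2$ and $c_{n,n}=2^{-n}$. The walk steps down with probability $\frac23$ and up with probability $\frac13$, and it stays put when the step is blocked. We have $2^{-i-1}<\mu_i\leq2^{-i}$. The nontrivial eigenvalues of $P$ are $\frac{2\sqrt2}3\cos\frac{\pi i}{n+1}$ for $1\leq i\leq n$, so $\gamma=\gamma_2$ lies in $[\frac1{18},2]$.

The function $h$ is strictly decreasing and $\mu_0>\frac12$, so $m=h(0)$. For $1\leq i\leq n$,
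$$
m-h(i)\geq\E[T_{i-1,i}]=\frac{3(\mu_0+\dots+\mu_{i-1})}{\mu_{i-1}}\geq2^i.
$$
This proves the bound on the lower tail.

Let $n$ be large, $k=\lfloor\frac14\log_2n\rfloor$ and $S=T_{n,k}$. Lemma \ref{lem:stop} with $s=0$, for which $A=\{0\}$, gives
\begin{equation}\label{ex1}
m\geq\E[T_{n,0}]-4\trel\geq\E[S]+k-72.
\end{equation}
We claim that
\begin{equation}\label{ex2}
M\leq\E[S]+\mathcal O(1).
\end{equation}
The law of $S$ is a mixture of Gamma laws with rate one and shape at least $n-k$. So its probability density $f$ is bounded by $Cn^{-1/2}$. Put $q(t)=\PP(S>t)$ and
$$
g(t)=\int_0^tf(t-r)e^{-\gamma r}dr,\qquad\xi_t(i)=\int_0^tf(t-r)\left(\frac{\PP_k(X_r=i)}{\mu_i}-1\right)dr.
$$
Then $g\leq Cn^{-1/2}$ and $\gamma\int_t^\infty g=q(t)+g(t)$. The spectral decomposition gives $|\xi_t(i)|\leq(\mu_k\mu_i)^{-1/2}g(t)$. By the strong Markov property, $u_t\geq1-q(t)+\xi_t$. Since $\mu(\xi_t)=0$,
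$$
d(t)=\mu\big((1-u_t)_+\big)\leq\mu\big((q(t)-\xi_t)_+\big)=q(t)+\sum_i\mu_i\big(\xi_t(i)-q(t)\big)_+.
$$
The terms with $i>k$ sum to at most $Cg(t)$, whose integral is bounded. For $i\leq k$ we have $|\xi_t(i)|\leq g(t)/\mu_k\leq C_0n^{-1/4}$. These terms therefore vanish until the time $t_1$ at which $q(t_1)=C_0n^{-1/4}$. Afterwards their total integral is at most
$$
C2^{k/2}\int_{t_1}^\infty g(t)\,dt\leq C'n^{1/8}\,n^{-1/4}=o(1).
$$
This proves \eqref{ex2}.

By \eqref{ex1} and \eqref{ex2}, $m-M\geq\frac14\log_2n-\mathcal O(1)$. On the other hand, $\E[T_{i,i-1}]\leq3$ for all $1\leq i\leq n$, so $W_1\leq2M=\mathcal O(n)$. Theorem \ref{thm:hist}(b) now gives $m-M\leq17\Delta=\mathcal O(\log n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} D. Aldous, Some inequalities for reversible Markov chains. J. London Math. Soc. (2) 25 (1982), 564--576.

\bibitem{AB} D. Aldous and M. Brown, Inequalities for rare events in time-reversible Markov chains I. In: Stochastic Inequalities, IMS Lecture Notes Monogr. Ser. 22 (1992), 1--16.

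\bibitem{AF} D. Aldous and J. Fill, Reversible Markov chains and random walks on graphs. Unfinished monograph, 2002.

\bibitem{BHP} R. Basu, J. Hermon and Y. Peres, Characterization of cutoff for reversible Markov chains. Ann. Probab. 45 (2017), 1448--1487.

\bibitem{BBG} P. B\'enilan, L. Boccardo, T. Gallou\"et, R. Gariepy, M. Pierre and J. L. V\'azquez, An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 22 (1995), 241--273.

\bibitem{BHT} N. Berestycki, J. Hermon and L. Teyssier, Stationary hitting times on vertex-transitive graphs. arXiv:2601.03864.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Separation cut-offs for birth and death chains. Ann. Appl. Probab. 16 (2006), 2098--2122.

\bibitem{DLP} J. Ding, E. Lubetzky and Y. Peres, Total variation cutoff in birth-and-death chains. Probab. Theory Related Fields 146 (2010), 61--85.

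\bibitem{GJS} B. Granet, F. Joos and J. Schrodt, Hitting times in the binomial random graph. arXiv:2405.10756.

\bibitem{G} D. Griffeath, A maximal coupling for Markov chains. Z. Wahrscheinlichkeitstheorie verw. Gebiete 31 (1975), 95--106.

\bibitem{H} J. Hermon, A technical report on hitting times, mixing and cutoff. arXiv:1501.01869.

\bibitem{KLL} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. Proceedings of STOC 2013, 11--20.

\bibitem{LP} D. Levin and Y. Peres, Markov chains and mixing times, second edition. American Mathematical Society, 2017.

\bibitem{LW} L. Lov\'asz and P. Winkler, Mixing times. In: Microsurveys in Discrete Probability, DIMACS Ser. 41 (1998), 85--133.

\bibitem{LT} M. L\"owe and S. Terveer, Spectral properties of the stochastic block model and their application to hitting times of random walks. arXiv:2401.07896.

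\bibitem{vL} U. von Luxburg, A. Radl and M. Hein, Hitting and commute times in large random neighborhood graphs. J. Mach. Learn. Res. 15 (2014), 1751--1798.

\bibitem{Ol} R. I. Oliveira, Mixing and hitting times for finite Markov chains. Electron. J. Probab. 17 (2012), no. 70.

\bibitem{O} A. Ottolini, Hitting times in the stochastic block model. arXiv:2402.09624.

\bibitem{OS} A. Ottolini and S. Steinerberger, Concentration of hitting times in Erd\H{o}s--R\'enyi graphs. arXiv:2304.04289.

\bibitem{PS} Y. Peres and P. Sousi, Mixing times are hitting times of large sets. J. Theoret. Probab. 28 (2015), 488--519.

\bibitem{St} N. Starr, Operator limit theorems. Trans. Amer. Math. Soc. 121 (1966), 90--115.

\bibitem{Syl} J. Sylvester, Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s--R\'enyi random graphs. J. Graph Theory 96 (2021), 44--84.

\bibitem{Th} H. Thorisson, Coupling, stationarity, and regeneration. Springer, 2000.

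\end{thebibliography}
\end{document}
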